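# Structure Identification in log\* n Orthant-Constrained Newton Steps via Randomized Margins for the Gaussian Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Newton steps are needed to identify the signed support of a Lasso solution when each step minimizes a quadratic model exactly over a face of an orthant. The method of Zhou and Dai uses such models and releases zero coordinates whose optimality margin is small. We draw the margin threshold independently for each coordinate and determine the iteration count up to an additive constant. Consider an $m\times n$ Gaussian design with $m/n\to\delta\in(0,\infty)$, a bounded signal with a nonzero limiting distribution, Gaussian noise, and any fixed penalty. With sufficiently small fixed parameters, the method started at zero reaches the exact minimizer within $\log^*n+O(1)$ steps, with probability tending to one. Its normalized objective gap decays like the reciprocal of a tower of exponentials. Conversely, if a fixed fraction of the signal entries vanish, every method that accesses the design through such subproblems needs $\log^*n-O(1)$ of them. The upper bound extends to independent sub-Gaussian columns under a restricted eigenvalue condition. Under that condition, one common threshold gives $O(\log\log n)$ steps on random data, and the worst-case count is $\Theta(\log n)$.

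## I. Introduction

This paper concerns the composite problem

$$
\min_{x\in\mathbb R^n}\ F(x):=\tfrac12\|b-Ax\|^2+\lambda\|x\|_1, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and $\lambda>0$. Once the signs and zeros of the minimizer are known, (1) reduces to a linear system. The iteration count of a Newton-type method is therefore governed by the time it takes to identify this structure.

Zhou and Dai [1] proposed a method, SPIN, for smooth functions plus separable polyhedral terms. For (1), its direction comes from a quadratic program (QP) on a face of an orthant. The working set contains the nonzero coordinates, the zero coordinates that violate optimality, and the zero coordinates that satisfy it with a small margin. They prove finite identification under nondegeneracy, without a bound on the number of iterations. They also observe that a few iterations suffice on Gaussian Lasso instances.

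We show that a margin can produce an unusually fast rate. A coordinate left out of the working set can become violated only if its correlation with the residual changes by more than the margin $\nu$. Heuristically, at relative error $\varepsilon$ that change is Gaussian with standard deviation of order $\varepsilon$. This suggests

$$
\varepsilon_{k+1}\approx\exp(-c\nu^2/\varepsilon_k^2).
$$

The obstacle to a proof is that all iterations use the same matrix, and the working sets depend on it discontinuously. Randomizing the margins lets us control this dependence.

### A. Related Works

Quantitative identification results mostly concern first-order methods [2], [3], [4]. For strongly convex problems, the proximal gradient bound of [3] is logarithmic in the initial distance divided by the complementarity margin. When the initial distance is of order $\sqrt n$, as it is here, that bound is at least of order $\log n$.

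Second-order methods that exploit polyhedral structure include orthant-based methods [5], inexact proximal Newton methods with manifold identification [6], and Newton methods with polyhedral subproblems [7]. The closest work is [1], from which we take the subproblem and the small-margin rule. There the benefit of the rule is quantified through the model decrease in one step. Nearly active coordinates are also retained by strong rules [8] and working-set solvers [9]. We know of no earlier iterated-logarithm bound, upper or lower, for these methods.

Our proofs borrow several ideas. Deleting columns to gain independence is the leave-one-out technique [11]. Using randomization and a likelihood ratio to control adaptivity comes from adaptive data analysis [12] and selective inference [13]. The lower bound combines Gaussian conditioning [16] with the fact, central to [14], [15], that inactive constraints can be deleted. Tower recursions are familiar from parallel load balancing [17]. Apart from standard Gaussian estimates, the only external result we use is the Lasso limit theorem of Bayati and Montanari [10].

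### B. Our contribution

All statements concern exact subproblem solutions and the starting point zero.

- *Identification in $\log^*n+O(1)$ steps.* With randomized margins, we prove tower-type convergence and exact termination for independent sub-Gaussian columns, a bounded signal and Gaussian noise, under a restricted eigenvalue condition (Theorem 3). For Gaussian designs and small algorithm parameters, we verify the condition at every aspect ratio and every penalty (Proposition 1).

- *A matching lower bound.* For Gaussian designs and signals with a fixed fraction of zeros, no adaptive or randomized choice of orthant subproblems saves more than a constant number of steps (Theorem 4).

- *Bounds for arbitrary margins.* Under the same eigenvalue condition, any thresholds in a fixed positive interval give $O(\log n)$ steps on all data and $O(\log\log n)$ steps on random data (Theorems 1 and 2). Without a margin, $n$ steps can be necessary (Remark 2).

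### C. Notations

The columns of $A$ are $a_i$, and $A_K$ and $x_K$ denote restrictions to $K\subseteq[n]$. The norm $\|\cdot\|$ is Euclidean or spectral. For $s\in\{-1,0,1\}^n$, let

$$
\mathcal C(s):=\{x:\ s_ix_i\ge0\text{ for all }i,\ \ x_i=0\text{ if }s_i=0\}.
$$

Set $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and $\log^*n=\min\{j:\operatorname{tow}(j)\ge n\}$. For $p\in[n]$, let $\ell(p)=\log(en/p)$. The function $p\,\ell(p)$ is increasing, and

$$
\binom np\le e^{p\ell(p)},\qquad \sum_{p=1}^ne^{-2p\ell(p)}\le\frac1{e^2n}. \tag{2}
$$

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\kappa,\sigma,\lambda,\nu,\mu,\eta$, never on $n$ or the iteration index.

## II. Preliminaries

**Assumption 1.** We have $b=Ax^\natural+w$, and the following hold for fixed $\kappa\ge1$ and $\sigma>0$.

1. The columns are independent, and $\mathbb E\exp(n\langle a_i,y\rangle^2/\kappa^2)\le2$ for every unit vector $y$.
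2. The signal $x^\natural$ is deterministic, with $\|x^\natural\|_\infty\le\kappa$.
3. The noise $w\sim N(0,\sigma^2I_m)$ is independent of $A$.

A *Gaussian design* has independent $N(0,1/m)$ entries. It satisfies the first condition when $\kappa^2\ge8n/(3m)$.

### A. Optimality and regular instances

Let $x^\star$ minimize $F$. The vectors $r^\star=b-Ax^\star$ and $u^\star=A^\top r^\star\in\lambda\partial\|x^\star\|_1$ do not depend on the choice of minimizer. Expanding the square gives

$$
F(x)-F(x^\star)=\tfrac12\|A(x-x^\star)\|^2+\sum_i(\lambda|x_i|-u_i^\star x_i). \tag{3}
$$

Fix $0<\nu<\lambda/3$ and $\mu,\eta>0$, and let $J^\star=\{i:|u_i^\star|\ge\lambda-3\nu\}$. We call $(A,b)$ *regular* if $\|A\|\le\kappa$, $\|b\|\le\kappa\sqrt n$, and

$$
A_W^\top A_W\succeq\mu I\quad\text{whenever }|W\setminus J^\star|\le\eta n. \tag{4}
$$

Condition (4) holds if $A^\top A\succeq\mu I$, but it also permits $m<n$.

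**Lemma 1.** On a regular instance, $\|x-x^\star\|^2\le C(F(x)-F(x^\star))$ whenever $F(x)\le F(0)$. In particular, $x^\star$ is unique.

*Proof.* See Appendix A.

### B. Deleting columns

Let $r^{[K]}$ be the optimal residual of (1) under the constraint $x_K=0$. It depends only on $(A_{K^c},b)$.

**Lemma 2.** Let $\|A\|\le\kappa$, and let $\mathcal C$ be a product of closed intervals containing zero. Suppose that $x$ minimizes $F$ on $\mathcal C$ and that $\bar x$ minimizes $F$ on $\mathcal C\cap\{x_K=0\}$. Set $u=A^\top(b-Ax)$ and $\bar u=A^\top(b-A\bar x)$. Then

$$
\|A(x-\bar x)\|^2\le\langle x_K,\bar u_K-u_K\rangle,\qquad \|A(x-\bar x)\|\le\kappa\|x_K\|. \tag{5}
$$

*Proof.* We have $\|A(x-\bar x)\|^2=\langle x-\bar x,\bar u-u\rangle$. For $i\notin K$, the numbers $u_i$ and $\bar u_i$ are subgradients of the same convex function at $x_i$ and $\bar x_i$. The corresponding terms are therefore nonpositive, which gives the first inequality. The second follows from $\|\bar u-u\|\le\kappa\|A(x-\bar x)\|$. ∎

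The next lemma compares the true law $\mathbb P$ with laws under which $A_K$ is independent of the other data.

**Lemma 3.** Suppose Assumption 1 holds. For nonempty $K$, write $p=|K|$ and $\ell=\ell(p)$.

(i) Let $\mathbb Q_K^0$ be the law of $(A,b)$ when $x_K^\natural$ is replaced by zero, and let $L_0^K=\log(d\mathbb P/d\mathbb Q_K^0)$. Outside an event of probability at most $1/n$, the bound $\|A\|\le\kappa$ implies $L_0^K\le(\kappa^4/\sigma^2+3)p\ell$ for all $K$.

(ii) Let $\mathbb P\ll\mathbb Q$ with log-density $L$. Suppose that under $\mathbb Q$ the matrix $A_K$ has its original law and is independent of a random vector $y$. Then, for $\tau>0$,

$$
\mathbb P\left(n\|A_K^\top y\|^2>\kappa^2(L+p+\tau)\|y\|^2\right)\le e^{-\tau}. \tag{6}
$$

*Proof.* See Appendix B.

**Proposition 1.** Suppose Assumption 1 holds with a Gaussian design and $m/n\to\delta\in(0,\infty)$. Suppose the empirical distribution of $x^\natural$ converges to the law of a variable $X$ with $\mathbb P(X\ne0)>0$. For every $\lambda>0$, after enlarging $\kappa$, there are $\nu_0,\mu_0,\eta>0$ such that, for $\nu\le\nu_0$ and $\mu\le\mu_0$, the instance is regular with probability tending to one.

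*Proof.* See Appendix C.

## III. Algorithm Construction

### A. Active-set prediction with randomized margins

The method maintains an iterate $x_k$ and a multiplier $u_k$. At iteration $k$, it draws independent thresholds $\nu_{k,i}$ from the symmetric triangular density on $[\nu,2\nu]$ and sets

$$
s_{k,i}=\begin{cases}\operatorname{sign}(u_{k-1,i}),&|u_{k-1,i}|>\lambda-\nu_{k,i},\\0,&\text{otherwise}.\end{cases} \tag{7}
$$

The working set is $W_k=\{i:s_{k,i}\ne0\}$.

Let $\pi(a\mid t)$ be the probability that (7) returns $a\in\{-1,0,1\}$ when $u_{k-1,i}=t$. Direct differentiation shows that each map $t\mapsto\sqrt{\pi(a\mid t)}$ is $(\sqrt2/\nu)$-Lipschitz. This is the reason for choosing a triangular density.

### B. Newton direction from constrained QP

Set $\rho_k=0$ if $A_{W_k}^\top A_{W_k}\succeq\mu I$, and $\rho_k=\mu$ otherwise. Define

$$
x_k=\arg\min_{x\in\mathcal C(s_k)}\ F(x)+\frac{\rho_k}2\|x-x_{k-1}\|^2, \tag{8}
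$$

$$
r_k=b-Ax_k,\qquad u_k=A^\top r_k-\rho_k(x_k-x_{k-1}). \tag{9}
$$

Since $\|x\|_1=\langle s_k,x\rangle$ on $\mathcal C(s_k)$, problem (8) is a $\mu$-strongly convex QP with bound constraints.

> **Algorithm 1: Newton method with randomized margins**
>
> Set $x_0=0$, $r_0=b$ and $u_0=A^\top b$. For $k=1,2,\dots$:
>
> 1. Draw the thresholds and form $s_k$ by (7).
> 2. Choose $\rho_k$ and solve (8).
> 3. Update $r_k$ and $u_k$ by (9).

The optimality conditions of (8) are

$$
s_{k,i}u_{k,i}\le\lambda,\quad\text{with equality if }x_{k,i}\ne0. \tag{10}
$$

Together with (7), they give $x_k\in\mathcal C(s_{k+1})$.

**Remark 1.** Problem (8) is the subproblem of [1] with $B_k=A^\top A+\rho_kI$, solved exactly. Its solution decreases $F$ by at least $\frac12\|x_k-x_{k-1}\|_{B_k}^2$, so the proximal line search of [1] would accept its first trial. Our prediction rule differs in two ways. The thresholds vary across coordinates, and after a shifted step the margins are read from the model multiplier (9). On regular instances only a bounded number of steps are shifted.

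### C. Algorithm properties

Define the normalized error, the step length and the violated set by

$$
\varepsilon_k=\sqrt{(F(x_k)-F(x^\star))/n},\qquad d_k=\|x_k-x_{k-1}\|,\qquad V_k=\{i:|u_{k,i}|>\lambda\},
$$

with $d_0=0$. By (10), $x_k$ vanishes on $V_k$. If $i\in V_{k+1}$, then (7) did not select the sign of $u_{k+1,i}$. Hence $\operatorname{sign}(u_{k+1,i})\,u_{k,i}\le\lambda-\nu$, and

$$
|u_{k+1,i}-u_{k,i}|>\nu\qquad(i\in V_{k+1}). \tag{11}
$$

**Theorem 1.** On a regular instance, run Algorithm 1 with arbitrary thresholds in $[\nu,2\nu]$. There are constants $\theta\in(0,1)$ and $k_0\ge1$ such that

$$
\varepsilon_k\le C\theta^k,\qquad d_{k+1}\le C\sqrt n\,\varepsilon_k,\qquad |V_k|\le Cn\theta^{2k}, \tag{12}
$$

$$
\rho_k=0\quad\text{and}\quad\sqrt n\,\varepsilon_k\le C\|u_{k,V_k}\|\qquad(k\ge k_0). \tag{13}
$$

In particular, $x_k=x^\star$ for $k\ge C\log(en)$.

*Proof.* See Appendix D.

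**Remark 2.** The logarithm is necessary, and so is the margin. Let $H$ be tridiagonal with diagonal entries $3$ and off-diagonal entries $-1$, and let $A=H^{1/2}$. Both examples below are regular for $\mu\le1$ and a suitable $\kappa$.

- Let $A^\top b=\sqrt n\,e_1$. By induction, $x_k$ is supported on $[k]$. If $x^\star$ is supported on $[k]$ with $k<n$, then back substitution in $|(Hx^\star)_i|\le\lambda$, $i\ge2$, gives $\|x^\star\|_\infty\le5^k\lambda$. The first row then gives $\sqrt n\le\lambda+4\cdot5^k\lambda$. Thus $\Omega(\log n)$ steps are needed.
- Let $A^\top b=\lambda\mathbf 1+e_1$, and set all thresholds to zero. Again $x_k$ is supported on $[k]$, while $x^\star=H^{-1}e_1$ has only positive entries. Thus $n$ steps are needed.

The next lemma transfers the jump (11) to a problem from which the violated columns have been deleted.

**Lemma 4.** In the setting of Theorem 1, let $k\ge k_0$ and $K\subseteq V_{k+1}$. Suppose that $x_k$ and $\bar x$ are related as in Lemma 2, and that $\|A(x_k-\bar x)\|^2\ge\mu\|x_k-\bar x\|^2$. With $\bar r=b-A\bar x$,

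$$
\nu\sqrt{|K|}\le(1+\kappa^2/\mu)\,\|A_K^\top(r_{k+1}-\bar r)\|. \tag{14}
$$

*Proof.* Put $t=x_{k,K}$ and $\Delta=u_{k+1,K}-\bar u_K=A_K^\top(r_{k+1}-\bar r)$. By (7) and (10), $t_i(u_{k+1,i}-u_{k,i})\le0$ for every $i\in K$. Hence (5) gives

$$
\mu\|t\|^2\le\langle t,\bar u_K-u_{k,K}\rangle\le-\langle t,\Delta\rangle,
$$

so $\|t\|\le\|\Delta\|/\mu$. By (11) and (5), $\nu\sqrt{|K|}\le\|\Delta\|+\kappa^2\|t\|$. ∎

## IV. Convergence Analysis

### A. Finite identification

For $k\ge k_0$, the iterate $x_k$ solves the Lasso with the columns in $V_k$ deleted. A union bound over these sets already improves Theorem 1. It covers the choice of one fixed threshold for all coordinates.

**Theorem 2.** Suppose Assumption 1 holds. Outside an event of probability at most $C/n$, the following holds whenever the instance is regular. For arbitrary thresholds in $[\nu,2\nu]$, we have $x_k=x^\star$ for all $k\ge C\log\log(n+2)$.

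*Proof.* See Appendix E.

That argument treats $V_k$ as adversarial. To go further, we bound the information that the whole history carries about a small set of columns.

Fix a nonempty $K$, with $p=|K|$ and $\ell=\ell(p)$. Define a *shadow sequence*, which uses the actual patterns $s_k$ and shifts $\rho_k$, by $\bar x_0=0$ and

$$
\bar x_k=\arg\min_{x\in\mathcal C(s_k),\ x_K=0}\ F(x)+\frac{\rho_k}2\|x-\bar x_{k-1}\|^2.
$$

Define $\bar r_k$ and $\bar u_k$ as in (9), with $\bar r_0=b$ and $\bar u_0=u_0$. Put

$$
g_k=A_K^\top\bar r_k,\qquad G_k=\max\{\sqrt{p\ell},\|g_0\|,\dots,\|g_k\|\}.
$$

**Lemma 5.** Suppose Assumption 1 holds and the thresholds are randomized. Outside an event of probability at most $2/n$, the following holds whenever the instance is regular. For all nonempty $K$ and all $k\ge1$, we have $G_0\le C\sqrt{p\ell}$, $\|u_k-\bar u_k\|\le CkG_k$, and

$$
\|g_k-g_{k-1}\|\le C\sqrt\ell\,k^{3/2}\,G_{k-1}\,\frac{d_k+kG_k}{\sqrt n}. \tag{15}
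$$

*Proof.* See Appendix F.

Combining (14) and (15) gives the main upper bound.

**Theorem 3.** Suppose Assumption 1 holds, and run Algorithm 1 with randomized thresholds. There is an integer constant $C$ such that, outside an event of probability at most $C/n$, every regular instance satisfies

$$
F(x_k)-F(x^\star)\le\frac n{\operatorname{tow}(k-C)}\quad(k\ge C),\qquad x_k=x^\star\quad(k\ge\log^*n+C).
$$

*Proof.* See Appendix G.

### B. Optimality of the rate

An *orthant method* initially receives $b$ and $A^\top b$. It then makes adaptive, possibly randomized, queries $(s,\rho,z)$. Here $s\in\{-1,0,1\}^n$ and $\rho\ge0$ are arbitrary. The center $z\in\mathcal C(s)$ lies in the span of the earlier answers and satisfies $F(z)\le F(0)$, so $z=0$ is always allowed.

The answer is the least-norm minimizer $x$ of $F+\frac\rho2\|\cdot-z\|^2$ on $\mathcal C(s)$. The method also receives $b-Ax$ and $A^\top(b-Ax)$, and has no other access to $A$. Working sets may contain all $n$ coordinates.

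**Theorem 4.** Suppose Assumption 1 holds with a Gaussian design, $n/\kappa\le m\le\kappa n$, and at least $n/\kappa$ zero entries in $x^\natural$. There are constants $c>0$ and $C\in\mathbb N$, depending only on $\kappa,\sigma,\lambda$, for which every orthant method satisfies the following with probability at least $1-Ce^{-c\sqrt n}$. For every $k\le\log^*n-C$ and every $x$ in the span of its first $k$ answers,

$$
F(x)-F(x^\star)\ge\frac n{\operatorname{tow}(k+C)}.
$$

Moreover, a method that makes at most $\log^*n-C-1$ queries outputs $\operatorname{sign}(x^\star)$ with probability at most $Ce^{-c\sqrt n}$.

*Proof.* See Appendix H.

**Corollary 1.** Suppose the hypotheses of Proposition 1 hold and a fixed positive fraction of the entries of $x^\natural$ vanish. Fix $\nu\le\nu_0$ and $\mu\le\mu_0$. Let $K_{\rm id}$ be the first $k$ at which Algorithm 1 has $\operatorname{sign}(x_k)=\operatorname{sign}(x^\star)$. Then

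$$
\mathbb P\left(|K_{\rm id}-\log^*n|\le C\right)\to1.
$$

*Proof.* The upper bound follows from Proposition 1 and Theorem 3. For each prescribed sequence $(\rho_1,\dots,\rho_k)\in\{0,\mu\}^k$, the iteration (7)–(9), with least-norm solutions, is an orthant method. Apply Theorem 4 and take a union bound over the $2^k\le2^{\log^*n}$ sequences. ∎

## V. Conclusion

For the Gaussian Lasso of Corollary 1, $\log^*n$ orthant subproblems are necessary and sufficient for identification, up to an additive constant. The small-margin rule of [1] attains this count once its thresholds are randomized.

The bounds count exactly solved QPs, not arithmetic operations, and the constants are not optimized. We have not treated inexact solves or nonconvex objectives. For one fixed threshold shared by all coordinates, the count lies between $\log^*n-O(1)$ and $O(\log\log n)$, and its exact order remains open.

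## Appendix A: Proof of Lemma 1

Let $\Gamma=F(x)-F(x^\star)\le\kappa^2n/2$ and $h=x-x^\star$. Since $x^\star$ vanishes outside $J^\star$, (3) gives $\|Ah\|^2\le2\Gamma$ and $\|h_{(J^\star)^c}\|_1\le\Gamma/(3\nu)$.

Let $W$ consist of $J^\star$ and the indices of the $\lfloor\eta n\rfloor$ largest remaining entries of $|h|$, or all remaining indices if there are fewer. Then

$$
\|h_{W^c}\|\le\frac{\Gamma}{3\nu\sqrt{\eta n}}\le C\sqrt\Gamma.
$$

By (4), $\sqrt\mu\|h_W\|\le\|Ah\|+\kappa\|h_{W^c}\|\le C\sqrt\Gamma$. ∎

## Appendix B: Proof of Lemma 3

(i) With $z=A_Kx_K^\natural$, we have $L_0^K=(\|w+z\|^2-\|w\|^2)/(2\sigma^2)$. Hence $\mathbb E[e^{L_0^K}\mid A]=e^{\|z\|^2/\sigma^2}$. By Markov's inequality, $L_0^K\le\|z\|^2/\sigma^2+3p\ell$ except with probability $e^{-3p\ell}$. Sum over $K$ using (2), and note that $\|z\|^2\le\kappa^4p$ when $\|A\|\le\kappa$.

(ii) Put $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. Then

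$$
\mathbb E_{\mathbb P}\exp\left(n\|A_K^\top\hat y\|^2/\kappa^2-L\right)\le\mathbb E_{\mathbb Q}\exp\left(n\|A_K^\top\hat y\|^2/\kappa^2\right)\le2^p.
$$

Markov's inequality gives (6). ∎

## Appendix C: Proof of Proposition 1

For large $\kappa$, the bounds on $\|A\|$ and $\|b\|$ hold with probability tending to one. Constants in this proof do not depend on $\nu$ or $\mu$.

Under our hypotheses, the main theorem of [10] gives $\tau_*,\theta_*>0$ with the following properties. For a standard normal $Z$ independent of $X$,

$$
\lambda=\theta_*(1-f_*/\delta),\qquad f_*:=\mathbb P(|X+\tau_*Z|>\theta_*).
$$

Furthermore, $n^{-1}\sum_i\psi(x_i^\star)\to\mathbb E\psi(Y)$ in probability for every Lipschitz $\psi$, where $Y$ is $X+\tau_*Z$ soft-thresholded at $\theta_*$.

Since $\lambda>0$, we have $f_*<\delta$. Put $\eta=\min\{1,\delta-f_*\}/4$. Taking $\psi(t)=\min\{|t|/\nu,1\}$ shows that at most $(f_*+o(1))n$ indices have $|x_i^\star|\ge\nu$.

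Next suppose that $p=\lceil\eta n\rceil$ indices of $J^\star$ have $|x_i^\star|<\nu$, and let $K$ be this set. Put $g=A_K^\top r^{[K]}$. Lemma 2 gives $\|g-u_K^\star\|\le\kappa^2\nu\sqrt p$. Therefore at least half of the indices in $K$ satisfy $\bigl||g_i|-\lambda\bigr|\le C\nu$.

Under $\mathbb Q_K^0$, conditionally on $(A_{K^c},b)$, the $g_i$ are independent centered Gaussians. Every centered Gaussian density is at most $1/\lambda$ on $\{|t|\ge\lambda/2\}$. For small $\nu$, the last event thus has $\mathbb Q_K^0$-probability at most $2^p(C\nu)^{p/2}$.

By Lemma 3(i), we may assume that $L_0^K\le Cn$ for all $K$. The $\mathbb P$-probability that such a $K$ exists is then at most

$$
4^ne^{Cn}(C\nu)^{\eta n/2}+o(1).
$$

This tends to zero for a small fixed $\nu=\nu_0$. Hence, with probability tending to one, every $W$ in (4) has $|W|\le m-\eta n$.

Finally, fix a set $W$ with $|W|\le m-\eta n$, and let $0<t<1$. A fixed unit vector $y$ satisfies $\mathbb P(\|A_Wy\|\le2t)\le(2\sqrt e\,t)^m$. Using a $(t/\kappa)$-net of the unit sphere,

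$$
\mathbb P\left(\sigma_{\min}(A_W)\le t,\ \|A\|\le\kappa\right)\le(3\kappa/t)^{|W|}(2\sqrt e\,t)^m\le C^nt^{\eta n}.
$$

For small fixed $t$, the sum over all $W$ tends to zero. Take $\mu_0=t^2$. Decreasing $\nu$ or $\mu$ preserves regularity. ∎

## Appendix D: Proof of Theorem 1

Write $\Gamma_k=n\varepsilon_k^2$. Since $x_{k-1}$ is feasible in the strongly convex problem (8),

$$
\Gamma_{k-1}-\Gamma_k\ge\mu d_k^2/2. \tag{16}
$$

Let $v_{k,i}=\operatorname{sign}(u_{k,i})\max\{|u_{k,i}|-\lambda,0\}$. By (10), $u_k-v_k\in\lambda\partial\|x_k\|_1$. Hence

$$
\xi_k:=-v_k-\rho_k(x_k-x_{k-1})\in\partial F(x_k).
$$

Convexity and Lemma 1 give $\Gamma_k\le\|\xi_k\|\|x_k-x^\star\|\le C\|\xi_k\|\sqrt{\Gamma_k}$, so

$$
\Gamma_k\le C\|\xi_k\|^2. \tag{17}
$$

For $i\in V_k$, we have $s_{k+1,i}=\operatorname{sign}(u_{k,i})$. Applying (10) at step $k+1$ yields

$$
\|v_k\|\le\|u_{k+1}-u_k\|\le C(d_{k+1}+d_k).
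$$

With (16) and (17), this gives $\Gamma_{k+1}\le\Gamma_k\le C(\Gamma_{k-1}-\Gamma_{k+1})$. Since $\Gamma_0\le\kappa^2n/2$, the first bound in (12) follows. The second follows from (16), and the third from (11).

Lemma 1 now gives $\|u_k-u^\star\|\le C\sqrt n\,\theta^k$. Each $i\in W_{k+1}\setminus J^\star$ has $|u_{k,i}-u_i^\star|>\nu$. After a constant number of steps there are at most $\eta n$ such indices, and (4) gives $\rho_{k+1}=0$. Then (17) proves (13).

Finally, (12) forces $V_k=\varnothing$ for $k\ge C\log(en)$, and (13) gives $x_k=x^\star$. ∎

## Appendix E: Proof of Theorem 2

Consider pairs $\varnothing\ne K\subseteq K'$ with $|K'|=p$. There are at most $e^{2p\ell(p)}$ of them. Apply Lemma 3 with $\mathbb Q_K^0$ and $\tau=4p\ell(p)$. Outside an event of probability $C/n$, every regular instance satisfies, for all such pairs,

$$
\|A_K^\top y\|^2\le C\,\frac{p\ell(p)}n\|y\|^2,\qquad y\in\{r^{[K]},\ r^{[K]}-r^{[K']}\}. \tag{18}
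$$

Let $k\ge k_0$, $f_k=|V_k|/n$ and $\varphi(f)=f\log(e/f)$. We may assume that $V_k$ and $V_{k+1}$ are nonempty, since otherwise the method has terminated. The point $x_k$ minimizes $F$ on $\mathcal C=\{x:x_{V_k}=0\}$, so $r_k=r^{[V_k]}$. Since $\|r_k\|\le\|b\|$, (13) and (18) give $\varepsilon_k^2\le C\varphi(f_k)$.

Take $K=V_{k+1}$ and $K'=V_k\cup V_{k+1}$, and let $\bar x$ minimize $F$ subject to $x_{K'}=0$. Lemma 2 gives

$$
\|r_k-r^{[K']}\|\le\kappa\|x_{k,K}\|\le\kappa d_{k+1}.
$$

Thus $r_k$, $r_{k+1}$ and $r^{[K']}$ are all within $C\sqrt n\,\varepsilon_k$ of $r^\star$. Nonzero coordinates have correlation $\pm\lambda$, so the supports of $x_k$ and $\bar x$ contain at most $Cn\varepsilon_k^2$ indices outside $J^\star$. For $k$ beyond a constant, (4) therefore allows us to apply Lemma 4.

With $f'=|K'|/n$, (14) and (18) give

$$
f_{k+1}\le C\varepsilon_k^2\varphi(f')\le C\varphi(f')^2.
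$$

By (12), after a constant number of steps the right side is at most $(f'/2)^{3/2}\le\max\{f_k,f_{k+1}\}^{3/2}$, and both fractions are below $1/2$. Hence $f_{k+1}\le f_k^{3/2}$. It follows that $f_k<1/n$ after $O(\log\log(n+2))$ steps. ∎

## Appendix F: Proof of Lemma 5

*Stability.* The optimality conditions show that $\bar x_k$ minimizes

$$
F(x)+\frac{\rho_k}2\|x-\bar x_{k-1}\|^2+\langle g_k,x_K\rangle
$$

on all of $\mathcal C(s_k)$. This objective differs from that of (8) by an affine function. Strong convexity and $\rho_k\le\mu$ give

$$
\|x_k-\bar x_k\|\le\|x_{k-1}-\bar x_{k-1}\|+\|g_k\|/\mu.
$$

Thus $\|x_k-\bar x_k\|\le kG_k/\mu$. When $\|A\|\le\kappa$, it follows that

$$
\|u_k-\bar u_k\|\le CkG_k,\qquad\|\bar r_k-\bar r_{k-1}\|\le C(d_k+kG_k). \tag{19}
$$

*A reference law.* Let $\omega_k=(b,s_1,\rho_1,\dots,s_k,\rho_k)$. The shadow sequence is defined for every value of $\omega_k$ if we take least-norm minimizers when necessary. The vectors $\bar x_k$, $\bar r_k$ and $\bar u_{k,K^c}$ are functions of $(A_{K^c},\omega_k)$.

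Define $\mathbb Q_K$ by drawing $(A,b)$ from $\mathbb Q_K^0$ and then, at each step $j$, drawing the following independently given the past:

- $\rho_j$ uniformly from $\{0,\mu\}$;
- $s_{j,i}$ uniformly from $\{-1,0,1\}$ for $i\in K$;
- $s_{j,i}$ from $\tilde\pi(\cdot\mid\bar u_{j-1,i})$ for $i\notin K$, where $\tilde\pi=(1-e^{-\ell})\pi+e^{-\ell}/3$.

None of these conditional laws involves $A_K$. Hence, under $\mathbb Q_K$, the matrix $A_K$ is independent of $(A_{K^c},\omega_k)$. The log-density $L_k$ of $\mathbb P$ relative to $\mathbb Q_K$ on $(A,\omega_k)$ satisfies

$$
L_k\le L_0^K+2kp+\sum_{j=1}^kZ_j,\qquad Z_j=\sum_{i\notin K}\log\frac{\pi(s_{j,i}\mid u_{j-1,i})}{\tilde\pi(s_{j,i}\mid\bar u_{j-1,i})}. \tag{20}
$$

*The likelihood ratio.* Let $\alpha=1/\ell\le1$. For $0\le R\le3e^\ell$,

$$
R^{1+\alpha}-1-(1+\alpha)(R-1)\le33(\sqrt R-1)^2. \tag{21}
$$

For $R\le4$, the inequality $R^\alpha\le1+\alpha(R-1)$ bounds the left side by $(R-1)^2\le9(\sqrt R-1)^2$. For $R>4$, the left side is at most $3eR\le12e(\sqrt R-1)^2$.

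Apply (21) to $R_a=\pi(a\mid t)/\tilde\pi(a\mid\bar t)$ and average with weights $\tilde\pi(a\mid\bar t)$. The linear term vanishes, so

$$
\sum_a\pi(a\mid t)R_a^\alpha\le1+33\sum_a\left(\sqrt{\pi(a\mid t)}-\sqrt{\tilde\pi(a\mid\bar t)}\right)^2\le1+C|t-\bar t|^2+Ce^{-\ell}.
$$

The last step uses the Lipschitz property of $\sqrt\pi$ and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$. The thresholds are independent and $ne^{-\ell}\le p$. Therefore

$$
\mathbb E_{\mathbb P}\left[e^{Z_j/\ell}\mid A,\omega_{j-1}\right]\le\exp\left(C\|u_{j-1}-\bar u_{j-1}\|^2+Cp\right).
$$

Put $\tau_j=3p\ell+j$. Except with probability $e^{-\tau_j}$,

$$
Z_j\le\ell\left(C\|u_{j-1}-\bar u_{j-1}\|^2+Cp+\tau_j\right). \tag{22}
$$

*Conclusion.* Apply (6) with $L=L_k$ and $\tau=\tau_k$, taking $y=b$ for $k=0$ and $y=\bar r_k-\bar r_{k-1}$ for $k\ge1$. By (2), these bounds and (22) hold for all $K$ and all steps, outside an event of probability $1/n$. Exclude also the event in Lemma 3(i).

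On a regular instance, the case $k=0$ gives $G_0\le C\sqrt{p\ell}$. For $k\ge1$, (19), (20), (22) and $G_{k-1}^2\ge p\ell$ give

$$
L_k+p+\tau_k\le C\ell k^3G_{k-1}^2.
$$

Now (6) and (19) yield (15). ∎

## Appendix G: Proof of Theorem 3

Work on a regular instance satisfying the conclusions of Lemma 5. We may assume that $n$ exceeds any fixed constant. Note that $\sqrt{p/n}=\sqrt e\,e^{-\ell/2}$.

*Step 1: the shadow correlations stay small.* We claim that there are constants $C_1\ge1$ and $\ell_0$ such that, for $\ell\ge\ell_0$,

$$
G_k\le T\sqrt p\quad(k\le\ell),\qquad T:=\exp(C_1\log^2\ell). \tag{23}
$$

By (12) and (15), for $1\le k\le\ell$,

$$
G_k\le(1+C\sqrt\ell\,\theta^{k/2})G_{k-1}+C\ell^3G_{k-1}G_k/\sqrt n.
$$

The product $\Pi=\prod_{j\ge1}(1+C\sqrt\ell\,\theta^{j/2})$ is at most $\exp(C\log^2\ell)$. Indeed, its first $O(\log\ell)$ factors are $O(\sqrt\ell)$, and the remaining product is bounded. Choose $C_1$ so that $eG_0\Pi\le T\sqrt p$.

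If $G_{k-1}\le T\sqrt p$ and $\ell_0$ is large, the last term of the recursion is at most $G_k/(2\ell)$. Induction then gives

$$
G_k\le G_0(1+1/\ell)^k\prod_{j\le k}(1+C\sqrt\ell\,\theta^{j/2})\le T\sqrt p,
$$

which proves (23).

*Step 2: one iteration.* After enlarging $\ell_0$, we claim that

$$
k\ge k_0,\quad\ell\ge\max\{\ell_0,k+1\},\quad\varepsilon_k\le T^{-2}\quad\Longrightarrow\quad|V_{k+1}|<p,\quad\varepsilon_{k+1}\le e^{-\ell/3}. \tag{24}
$$

Suppose there is $K\subseteq V_{k+1}$ with $|K|=p$. Since $\rho_{k+1}=0$ and $x_{k+1,K}=0$, we have $\bar x_{k+1}=x_{k+1}$. Since $\rho_k=0$, the pair $x_k,\bar x_k$ satisfies the hypotheses of Lemma 4 with $\mathcal C=\mathcal C(s_k)$. Thus (14), (15) and (23) give

$$
\nu\sqrt p\le C\|g_{k+1}-g_k\|\le C\ell^2T\sqrt p\,\left(\varepsilon_k+\ell Te^{-\ell/2}\right).
$$

Both $\ell^2/T$ and $\ell^3T^2e^{-\ell/2}$ tend to zero as $\ell\to\infty$. For large $\ell_0$ this is a contradiction, so $|V_{k+1}|<p$.

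Now take any $K\supseteq V_{k+1}$ with $|K|=p$. By (13) and Lemma 5,

$$
\sqrt n\,\varepsilon_{k+1}\le C\|u_{k+1,K}\|\le C\ell G_{k+1}\le C\ell T\sqrt p.
$$

Hence $\varepsilon_{k+1}\le C\ell Te^{-\ell/2}\le e^{-\ell/3}$, which proves (24).

*Step 3: the tower.* While $\varepsilon_k>0$, put

$$
\zeta_k=\frac14\sqrt{\frac{\log(1/\varepsilon_k)}{2C_1}}.
$$

The condition $\varepsilon_k\le T^{-2}$ then reads $\ell\le e^{4\zeta_k}$. By (12), $\zeta_k\ge c\sqrt k$ for large $k$. Choose a constant $k_1\ge k_0$ such that $\zeta_k\ge1$ and $e^{4\zeta_k}-1\ge\max\{\ell_0,k+1\}$ for all $k\ge k_1$.

Let $k_1\le k\le k_1+\log^*n$, and let $p$ be the least positive integer with $\ell(p)\le e^{4\zeta_k}$.

- If $p=1$, then $\ell=\log(en)\ge\max\{\ell_0,k+1\}$. By (24), $V_{k+1}=\varnothing$, so $x_{k+1}=x^\star$.
- If $p\ge2$, then $\ell(p)>e^{4\zeta_k}-\log2$. By (24), $\log(1/\varepsilon_{k+1})\ge(e^{4\zeta_k}-1)/3$. After enlarging $k_1$, this gives $\zeta_{k+1}\ge e^{\zeta_k}$.

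Thus $\zeta_k\ge\operatorname{tow}(k-k_1)$ until termination, and $\varepsilon_k^2\le1/\zeta_k$ gives the stated rate. If the method has not terminated by $k=k_1+\log^*n$, then $\zeta_k\ge n$ and the first case applies. By (16), the iterates remain at $x^\star$ afterwards. ∎

## Appendix H: Proof of Theorem 4

Condition on the internal randomness of the method, and assume that $n$ is large. Except with probability $Ce^{-cn}$, we have $\|A\|\le C$ and $\|b\|\le C\sqrt m$.

*Step 1: the optimal residual is large.* Given $A$ and a set of at most $m/2$ columns, the Gaussian noise puts $b$ at distance at least $\sigma\sqrt m/2$ from their span, except with probability $e^{-cm}$. For a small constant $\beta>0$, a union bound gives this for all sets of $\lfloor\beta n\rfloor$ columns.

Keep the $\lfloor\beta n\rfloor$ entries of $x^\star$ of largest magnitude. Since $\lambda\|x^\star\|_1=\langle r^\star,b-r^\star\rangle\le\|b\|\|r^\star\|$, we obtain

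$$
\frac{\sigma\sqrt m}2\le\|r^\star\|+\frac{\|A\|\|x^\star\|_1}{\sqrt{\beta n}}\le C\|r^\star\|. \tag{25}
$$

*Step 2: a pool of unused columns.* Regard the initial data as the answer $x_0=0$ to a query with $s_0=0$. Let $x_j$ and $r_j$ be the $j$th answer and its residual.

Construct orthonormal vectors $q_0,q_1,\dots$ with $r_j\in\operatorname{span}(q_0,\dots,q_j)$ and $\langle r_j,q_j\rangle\ge0$. If $r_j$ lies in the earlier span, choose $q_j$ by a fixed rule. Let $P_j$ project onto $\operatorname{span}(q_0,\dots,q_j)$, with $P_{-1}=0$.

Let $\varsigma_{j,i}=s_{j,i}$ if this is nonzero, and $\varsigma_{j,i}=1$ otherwise. Define

$$
\gamma_{j,i}=-\varsigma_{j,i}\sqrt m\,\langle a_i,q_j\rangle,\qquad U_{-1}=\{i:x_i^\natural=0\},
$$

$$
U_j=\left\{i\in U_{j-1}:\ 0\le\gamma_{j,i}\le2^{-j}\frac{\lambda\sqrt m}{4\|b\|}\right\}.
$$

Summing the geometric series gives

$$
|\langle a_i,P_{j-1}r\rangle|\le\lambda/2\qquad(i\in U_{j-1},\ \|r\|\le\|b\|). \tag{26}
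$$

Let $\mathcal F_{-1}$ be generated by $w$ and the columns outside $U_{-1}$. Obtain $\mathcal F_j$ by adding the $j$th answer, the set $U_j$, the columns outside $U_j$, and the projections $P_ja_i$ for $i\in U_j$. Everything the method has seen through step $j$ is $\mathcal F_j$-measurable. We prove two statements by induction.

(a) Given $\mathcal F_{j-1}$, for any interval $I\subseteq[0,\infty)$, the events $\{\gamma_{j,i}\in I\}$, $i\in U_{j-1}$, are independent. Each has the standard Gaussian probability of $I$.

(b) All answers through step $j$ vanish on $U_j$. Given $\mathcal F_j$, the vectors $P_j^\perp a_i$, $i\in U_j$, are independent with law $N(0,P_j^\perp/m)$.

Statement (b) holds for $j=-1$. Assume it for $j-1$ and condition on $\mathcal F_{j-1}$, which fixes the query.

For $K\subseteq U_{j-1}$, let $x^K,r^K,q^K,\gamma^K$ be the quantities obtained by adding the constraint $x_K=0$ to the query. The center $z$ vanishes on $U_{j-1}$ and so remains feasible. This gives $\|r^K\|\le\|b\|$, and likewise $\|r_j\|\le\|b\|$. The vector $q^K$ does not depend on $A_K$. Hence the $\gamma_i^K$, $i\in K$, are independent standard Gaussians.

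We claim that

$$
\{\gamma_{j,i}\ge0\ \ \forall i\in K\}=\{\gamma_i^K\ge0\ \ \forall i\in K\},\quad\text{and }x_j=x^K\text{ on this event}. \tag{27}
$$

On the left event, (26) gives $s_{j,i}\langle a_i,r_j\rangle\le\lambda/2$ for $i\in K$. A nonzero coordinate would require this quantity to be at least $\lambda$, because $z_i=0$. Thus $x_{j,K}=0$ and $x_j=x^K$.

On the right event, the same bound holds for $r^K$. Hence $x^K$ satisfies the optimality conditions of the original query. All minimizers have the same residual, so all of them vanish on $K$, and again $x_j=x^K$. This proves (27).

By (27), the probability that $\gamma_{j,i}\in I$ for all $i\in K$ is the $|K|$th power of the Gaussian probability of $I$. Since $K$ is arbitrary, (a) follows.

Also by (27), the event $\{U_j=K\}$ is determined by $A_{K^c}$ and the numbers $\langle a_i,q^K\rangle$, $i\in K$. On that event, so is all the new information in $\mathcal F_j$. The components of $P_{j-1}^\perp A_K$ orthogonal to $q^K$ are independent of these quantities. This proves (b).

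*Step 3: the unexplored part of the optimal residual.* Put $D_j=\|P_j^\perp r^\star\|/\sqrt m$. By (25), $D_{-1}\ge1/y_{-1}$ for a constant $y_{-1}\ge1$. For a constant $C_2\ge1$ chosen below, define

$$
y_j=\exp(C_2y_{j-1}^2),\qquad B_j=\{i\in U_{j-1}:\gamma_{j,i}\ge4\lambda y_{j-1}\}.
$$

Then $y_{j-1}\ge j+1$. By (a), $|U_j|$ and $|B_j|$ are conditionally binomial. Their success probabilities are at least $c2^{-j}$ and $\exp(-Cy_{j-1}^2)$, respectively.

If all earlier counts are at least half their conditional means, then $|U_{j-1}|\ge ne^{-C(j+1)^2}$. Both new means are then at least $n\exp(-C_3y_{j-1}^2)$, with $C_3$ independent of $C_2$. For $C_2\ge C_3$ and $y_j\le\sqrt n$, these means are at least $\sqrt n$. Chernoff's inequality and induction show that, except with probability $Ce^{-c\sqrt n}$,

$$
|B_j|\ge\tfrac n2\exp(-C_3y_{j-1}^2)\quad\text{for all }j\text{ with }y_j\le\sqrt n.
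$$

We now show by induction that $D_j\ge1/y_j$ for these $j$. If $|\langle r^\star,q_j\rangle|/\sqrt m<1/(2y_{j-1})$, then $D_j\ge1/(2y_{j-1})\ge1/y_j$.

Otherwise, (26) gives $|\langle a_i,P_jr^\star\rangle|\ge3\lambda/2$ for every $i\in B_j$. Optimality requires $|\langle a_i,r^\star\rangle|\le\lambda$, so $|\langle a_i,P_j^\perp r^\star\rangle|\ge\lambda/2$. Summing squares gives

$$
D_j^2\ge\frac{\lambda^2|B_j|}{4m\|A\|^2}\ge c\exp(-C_3y_{j-1}^2)\ge y_j^{-2},
$$

provided $C_2$ is large enough.

*Step 4: conclusion.* Choose $C_4\ge2\kappa$ with $C_4\ge2C_2+\log C_4$. Then $C_4y_j^2\le\exp(C_4y_{j-1}^2)$, so $C_4y_j^2\le\operatorname{tow}(j+C)$. After enlarging $C$, we have $y_k\le\sqrt n$ for $k\le\log^*n-C$.

If $x$ lies in the span of the first $k$ answers, then $b-Ax$ lies in the range of $P_k$. By (3),

$$
F(x)-F(x^\star)\ge\frac{mD_k^2}2\ge\frac n{\operatorname{tow}(k+C)}.
$$

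Finally, suppose a method outputs a pattern $s$, and append the query $(s,0,0)$. If $s=\operatorname{sign}(x^\star)$, its answer minimizes $F$. The bound just proved therefore gives the last assertion. ∎
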